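# Margin Bounds with Optimal Complexity up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error of a unit-norm linear classifier can be bounded in terms of its training error at margin $\gamma$ and the quantity $k=m\gamma^2$, where $m$ is the sample size. McAllester gave an explicit bound of this kind, and Larsen and Schalburg recently found the optimal rate up to an unspecified constant factor. This paper proves an explicit bound in Kullback-Leibler form whose complexity term at error rate $\epsilon$ is $\ln\frac{30}{\epsilon(1-\epsilon)}$ per unit of $1/\gamma^2$. At no error rate can the 30 be replaced by a number below 1, so this term is optimal up to an additive constant. We also determine the exact value of $k$ at which margin bounds stop being vacuous, and show that the worst-case error in the realizable case is $(\ln k-\ln\ln k+O(1))/k$. The proof replaces the Gaussian prior by a partition function that is maximized over all data distributions and then shown to be monotone in the temperature.

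## 1 Introduction

Margin bounds explain why a linear classifier can generalize when there are far more features than examples. For unit-norm weight vectors they have been proved by fat shattering [2], Rademacher complexity [1], PAC-Bayesian arguments [8, 11, 3] and random projections [6, 9]. Their order of magnitude is now known. This paper is about their actual size.

Let $D$ be a distribution on pairs $\langle x,y\rangle$ with $x\in R^d$, $\|x\|\le1$ and $y\in\{-1,1\}$. Let $S$ consist of $m$ independent draws from $D$, and identify $S$ with its empirical distribution. For any vector $w$, margin $\gamma\ge0$ and distribution $W$, define
$$\ell_\gamma(w,W)=\mathrm P_{\langle x,y\rangle\sim W}\left[y(w\cdot x)\le\gamma\right].$$
We abbreviate $\ell=\ell_0(w,D)$, $\hat\ell=\ell_\gamma(w,S)$ and $k=m\gamma^2$. Each of the next three bounds holds with probability at least $1-\delta$, simultaneously for all unit vectors $w$ and all $\gamma\in[m^{-1/2},1]$. McAllester [11], starting from work of Langford and Shawe-Taylor [8], proved the following, where $\ln^+=\max(0,\ln)$.
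$$\ell\le\hat\ell+2\sqrt{\frac{2(\hat\ell+\frac4k)\ln^+\frac k4}{k}}+\frac{8(1+\ln^+\frac k4)}{k}+O\left(\sqrt{\frac{\ln(m/\delta)}{m}}\right)\tag{1}$$
He emphasized the thermodynamic limit, in which $m\to\infty$ with $k$ and $\hat\ell$ fixed. Grønlund, Kamma and Larsen [6] improved the last term and proved lower bounds. Biggs and Guedj [3] obtained the same upper rate with explicit constants. Both of these upper bounds contain $(\ln m)/k$ and so are vacuous in the thermodynamic limit. The best rate is due to Larsen and Schalburg [9], who proved the following for an unspecified constant $c$.
$$\ell\le\hat\ell+c\left(\sqrt{\hat\ell\left(\frac{\ln(e/\hat\ell)}{k}+\frac{\ln(e/\delta)}{m}\right)}+\frac{\ln(ek)}{k}+\frac{\ln(e/\delta)}{m}\right)\tag{2}$$
This matches the lower bound of [6] up to a constant factor.

Write $KL(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. Our main theorem gives the following whenever $\hat\ell<\ell<1$.
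$$KL(\hat\ell\,\|\,\ell)\le\frac{\left\lceil\frac1{\gamma^2}\right\rceil\ln\frac{30}{\ell(1-\ell)}+\frac43\ln\frac{e\,m^{5/2}}{\delta}}{m}\tag{3}$$
In the thermodynamic limit the right side is $\frac1k\ln\frac{30}{\ell(1-\ell)}$. In that limit we prove four sharpness results, none of which can be seen in a bound with an unspecified constant factor.

- At every error rate $\ell\in(0,1)$, bound (3) becomes false if 30 is replaced by a number below 1. The examples are realizable, meaning that $\hat\ell=0$.
- For every $\hat\ell<\ell\le1/e$, the logarithm in (3) is optimal up to an additive $\ln\ln(1/\ell)+O(1)$.
- Our bound is non-vacuous when $k(1-\hat\ell)>1$, and no bound is non-vacuous when $k(1-\hat\ell)<1$. Bound (1) is vacuous for all $k\le30$.
- For $\hat\ell=0$ the worst-case error is $(\ln k-\ln\ln k+c_k)/k$, where $-o(1)\le c_k\le1+o(1)$ as $k\to\infty$.

For a numerical comparison take $\hat\ell=0$ and $k=100$. In the limit, (1) gives 0.44 and the implicit bound from which [11] derives it gives 0.26. Our bound gives 0.061, and no valid bound can give less than 0.034. A shorter use of the same method proves (2), with no $\ln m$ term and with small explicit constants.

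All of these results concern bounds that hold for every weight vector. The particular vector returned by the hard-margin support vector machine satisfies a bound with no $\ln k$ factor, as shown by Hanneke and Kontorovich [7].

## 2 The Exponential Moment Theorem

In this section weight vectors $u\in R^d$ are unnormalized and the margin is 1. Taking $u=w/\gamma$ recovers the earlier setting. For $p\in[0,1]$ and $\lambda>0$ put $a=e^{-\lambda}$ and $f=1-(1-a)p$, and define
$$G(p,\lambda)=\frac{p\,a\ln a-f\ln f}{1-a}.$$
Call $p$ *$t$-polarized* if $p\in\{0,1\}$ or
$$\sqrt{\ln\frac1p}+\sqrt{\ln\frac1{1-p}}\ge\sqrt t .$$
For large $t$ this means that $p$ is within about $e^{-t}$ of 0 or 1.

Fix $\lambda,L>0$. An *envelope* is a positive continuous function $B_t(p)$ of $t\ge L$ and $p\in[0,1]$ with the following three properties.

- For each $t$, it is affine and nondecreasing in $p$.
- $B_t(p)\ge G(p,\lambda t/L)$ whenever $p$ is $t$-polarized.
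- Its *shift* $\sigma(p)=\int_L^\infty B_t(p)\,dt/t$ is finite.

**Theorem 1.** *Let $\lambda,L,c>0$ and let $\sigma$ be the shift of an envelope. Draw an IID sample from $D$ whose size is Poisson with mean $c$. Let $\#(u)$ be the number of its pairs with $y(u\cdot x)\le1$, and let $\ell_u=\ell_0(u,D)$. Then*
$$\mathrm E\left[\sup_{u\in R^d}\exp\Big(c(1-e^{-\lambda})\big(\ell_u-\sigma(\ell_u)\big)-\lambda\,\#(u)-L\|u\|^2\Big)\right]\le1.\tag{4}$$

For a single $u$, and without $\sigma$ and $L$, this is the usual Chernoff estimate. Uniformity over $u$ costs the penalty $L\|u\|^2$ and the shift $\sigma$. The linear form of (4) is that of Catoni's PAC-Bayesian bounds [5]. Gaussian smoothing, as in [8, 11], gives the same penalty with shifts of $e^{-L/4}$. We will see that here one may take $\sigma=4\lambda e^{-L}/L$. The better exponent saves a factor of four in complexity. The factor $\lambda$ allows $L$ to be chosen from the error rate instead of from $k$.

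Theorem 1 is proved in the appendix. Several ingredients of the proof are classical. The left side of (4) is a penalized Shtarkov sum [12], and Vitale [14] used the Gaussian analogue of such sums to bound suprema. Differentiating $t^{-1}\ln Z(t)$ is Herbst's argument (see [4]). The sum of two square roots arises as in Marton's proof of concentration [10]. A unit gap in score is also played against the spread of the weight vectors in [7]. The step that appears to be new is to maximize over the data distribution and over the center of the penalty at each temperature. The optimality conditions then force the probability of error at every data point to be nearly 0 or 1.

## 3 Deterministic Linear Classifiers

We now choose envelopes and convert (4) into margin bounds. Bound (3) follows from the next theorem by trying $\epsilon=\ell$.

**Theorem 2.** *Let $0<\delta<1$. With probability at least $1-\delta$ the following holds for all unit vectors $w$ and all $\gamma>0$. We have $\ell_0(w,D)<\epsilon$ for every $\epsilon\in(\ell_\gamma(w,S),1)$ satisfying*
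$$m\,KL(\ell_\gamma(w,S)\,\|\,\epsilon)\ge\left\lceil\frac1{\gamma^2}\right\rceil\ln\frac{30}{\epsilon(1-\epsilon)}+\frac43\ln\frac{e\,m^{5/2}}{\delta}.\tag{5}$$

The proof uses three lemmas.

**Lemma 1.** *If $p$ is $t$-polarized then $p(1-p)\le\mu e^{-t}$ with $\mu=4$. One may take $\mu=e$ when $t\ge\ln120-1$, and any fixed $\mu>1$ when $t$ is sufficiently large.*

*Proof.* We may assume $0<p\le1/2$. Let $\xi(p)=\ln p\,\ln(1-p)$. Squaring the defining inequality gives
$$p(1-p)\le e^{-t}\exp\left(2\sqrt{\xi(p)}\right).\tag{6}$$
The function $p(1-p)\xi'(p)=(1-p)\ln(1-p)-p\ln p$ is concave on $[0,1/2]$ and vanishes at both ends. So $\xi$ is nondecreasing there. Since $\xi(1/2)=\ln^22$, we get $\mu=4$.

If $t\ge\ln120-1$, this first bound gives $p(1-p)\le e/30$ and hence $p<0.101$. Then $\xi(p)\le\xi(0.101)<1/4$, and (6) gives $\mu=e$. As $t\to\infty$, the first bound forces $p\to0$ and hence $\xi(p)\to0$. □

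**Lemma 2.** *With $s_0=1/(e^\lambda-1)$ we have*
$$G(p,\lambda)=\int_0^\infty\left(1-\frac{s_0}{s}\right)_+\frac{s+p}{s+1}\cdot\frac{p(1-p)}{s^2+s+p(1-p)}\,ds.\tag{7}$$
*Moreover $G(p,\lambda)\le\lambda p(1-p)$, and $G(p,b\lambda)\le b^2G(p,\lambda)$ for $b\ge1$.*

*Proof.* Assume $0<p<1$, since otherwise every term vanishes. We have $s^2+s+p(1-p)=(s+p)(s+1-p)$, so for $s\ge s_0$ the integrand equals
$$\frac{s_0+1-p}{s+1-p}-\frac{p\,s_0}{s}-\frac{(1-p)(s_0+1)}{s+1}.$$
The numerators sum to zero, and the integral is
$$p\,s_0\ln s_0+(1-p)(s_0+1)\ln(s_0+1)-(s_0+1-p)\ln(s_0+1-p).$$
Substituting $(s_0,\ s_0+1,\ s_0+1-p)=(a,1,f)/(1-a)$ gives (7). The first inequality follows from (7) and $\int_{s_0}^\infty ds/(s^2+s)=\lambda$.

For the second inequality let $h(\lambda)=(1-e^{-\lambda})G(p,\lambda)$. Then $h(0^+)=0$ and
$$\frac{h'(\lambda)}{\lambda}=\frac{pe^{-\lambda}}{\lambda}\ln\left(p+(1-p)e^\lambda\right)=p(1-p)\int_0^1\frac{e^{-\lambda(1-s)}}{p+(1-p)e^{\lambda s}}\,ds .$$
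This is nonincreasing in $\lambda$, so $h(b\lambda)\le b^2h(\lambda)$. The claim follows because $1-e^{-\lambda}$ is increasing. □

**Lemma 3.** *Let $0\le r<\epsilon<1$, $V=\epsilon(1-\epsilon)$ and $L\ge2$. Suppose that $\mu$ is valid in Lemma 1 for all $t\ge L$, and that $\rho=\mu e^{-L}/V$ is at most 1. Define*
$$\kappa=\int_0^\infty\frac{ds}{s^2+s+V},\qquad \eta=\frac\rho L\left[1+\frac{1+\ln\frac1\rho}{\kappa}+\frac1L\left(1+\frac{2+\ln\frac1\rho}{\kappa}\right)\right].$$
*Then for every $N>0$,*
$$\mathrm P\left[\exists u:\ \|u\|^2\le N,\ \ell_1(u,S)\le r,\ \ell_0(u,D)\ge\epsilon\right]\le e\sqrt m\,\exp\big(LN-(1-\eta)\,m\,KL(r\|\epsilon)\big).\tag{8}$$

*Proof.* The case $r=0$ follows by letting $r\downarrow0$, so assume $r>0$. Choose $\lambda$ so that $a=e^{-\lambda}=\frac{r(1-\epsilon)}{\epsilon(1-r)}$. Then $f=1-(1-a)\epsilon$ equals $\frac{1-\epsilon}{1-r}$, and $\epsilon a/f=r$. Hence
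$$\frac{(1-a)\,G(\epsilon,\lambda)}{f}=-\lambda r-\ln f=KL(r\|\epsilon).\tag{9}$$
For $t\ge L$ let $M_t=\mu e^{-t}$, so that $M_t\le V$, and let $s_t=1/(e^{\lambda t/L}-1)$. Define
$$B_t(p)=\int_0^\infty\left(1-\frac{s_t}{s}\right)_+\frac{s+p}{s+1}\cdot\frac{M_t}{s^2+s+M_t}\,ds .$$
Both $B_t$ and its slope in $p$ are at most $\int_0^\infty M_t\,ds/(s^2+M_t)=\frac\pi2\sqrt{M_t}$. Together with Lemma 1 and (7), this shows that $B$ is an envelope. It also shows that the slope of $\sigma$ is at most $\pi\sqrt{M_L}/L\le\pi/4$. So $p-\sigma(p)$ is increasing.

We next bound $\sigma(\epsilon)$. Regard $s>0$ as a random variable with density $1/(\kappa(s^2+s+V))$, and put
$$W(s)=\left(1-\frac{s_t}s\right)_+\frac{s+\epsilon}{s+1},\qquad R(s)=\frac{s^2+s+V}{s^2+s+M_t}.$$
Then $B_t(\epsilon)=\kappa M_t\,\mathrm E[WR]$ and $G(\epsilon,\lambda t/L)=\kappa V\,\mathrm E[W]$. Since $W$ is nondecreasing and $R$ is nonincreasing, Chebyshev's association inequality gives $\mathrm E[WR]\le\mathrm E[W]\,\mathrm E[R]$. The substitution $z=s^2+s$ has $dz\ge ds$, so
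$$\mathrm E[R]\le1+\frac1\kappa\int_0^\infty\left(\frac1{z+M_t}-\frac1{z+V}\right)dz=1+\frac{\ln(V/M_t)}{\kappa}.$$
Lemma 2 gives $G(\epsilon,\lambda t/L)\le(t/L)^2G(\epsilon,\lambda)$. Writing $t=L+b$, we obtain
$$\sigma(\epsilon)\le G(\epsilon,\lambda)\int_0^\infty\rho e^{-b}\left(1+\frac{b+\ln\frac1\rho}{\kappa}\right)\frac{L+b}{L^2}\,db=\eta\,G(\epsilon,\lambda).\tag{10}$$

Let $F=f+(1-a)\sigma(\epsilon)$. Apply Theorem 1 with $c=m/F$, and keep only the contribution of samples of size exactly $m$. On the event in (8), the exponent in (4) is at least $c(1-F)-\lambda mr-LN$ for some $u$. The probability $P$ of that event therefore satisfies
$$P\cdot\frac{e^{-c}c^m}{m!}\cdot e^{\,c-m-\lambda mr-LN}\le1 .$$
Since $m!\le e\sqrt m\,(m/e)^m$, this gives $P\le e\sqrt m\,\exp(LN+m(\lambda r+\ln F))$. Finally, (9) and (10) give
$$\lambda r+\ln F\le\lambda r+\ln f+\frac{(1-a)\sigma(\epsilon)}{f}\le-(1-\eta)\,KL(r\|\epsilon).\qquad\square$$

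*Proof of Theorem 2.* In Lemma 3 take $L=\ln(30/V)-1$. Since $V\le1/4$, we have $L\ge\ln120-1>3.78$ and $\kappa\ge\int_0^\infty(s+\frac12)^{-2}ds=2$. We may take $\mu=e$, so that $\rho=e^2/30<0.247$ and $\ln(1/\rho)<1.402$. Therefore
$$\eta\le\frac{0.247}{L}\left(2.201+\frac{2.701}{3.78}\right)<\frac{3}{4L}<\frac1{L+1}.$$
So the right side of (8) is at most
$$e\sqrt m\,\exp\left(-\frac L{L+1}\left(m\,KL(r\|\epsilon)-N\ln\frac{30}V\right)\right).\tag{11}$$

Consider each $r\in\{0,\frac1m,\dots,\frac{m-1}m\}$ and each $N\in\{1,\dots,m\}$. Take the smallest $\epsilon\in(r,1)$ satisfying (5) with $r$ and $N$ in place of $\ell_\gamma(w,S)$ and $\lceil1/\gamma^2\rceil$. By continuity there is a smallest solution if there is any. Since $L/(L+1)\ge3/4$, expression (11) is at most $\delta/m^2$ for this $\epsilon$. A union bound over $r$ and $N$, applied to $u=w/\gamma$, proves the theorem when $\lceil1/\gamma^2\rceil\le m$. In the remaining case (5) has no solution, because $KL(r\|\epsilon)\le\ln\frac1{1-\epsilon}$. □

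To solve for $\epsilon$, let $I(x,z)=x\ln(x/z)-x+z$. This function is nonnegative and is increasing in $z$ for $z\ge x$. We have $KL(r\|\epsilon)=I(r,\epsilon)+I(1-r,1-\epsilon)\ge I(r,\epsilon)$. The inequality $\ln(1+b+b^2/2)\le b$, at $b=\sqrt{2\Delta/x}$, gives the following, which is immediate for $x=0$.
$$I\left(x,\ x+\sqrt{2x\Delta}+\Delta\right)\ge\Delta\tag{12}$$
In the next two corollaries $w$ ranges over unit vectors, $\gamma$ ranges over $[m^{-1/2},1]$, and
$$N=\left\lceil\frac1{\gamma^2}\right\rceil,\qquad A=N\ln\frac{60}{\hat\ell+N/m}\ \ge\ N .$$

**Corollary 1.** *With probability at least $1-\delta$, the following holds for all $w$ and $\gamma$ for which its right side is at most $1/2$.*
$$\ell\le\hat\ell+\sqrt{2\hat\ell\Delta}+\Delta,\qquad\text{where}\quad\Delta=\frac{A+\frac43\ln(e\,m^{5/2}/\delta)}{m}.\tag{13}$$

*Proof.* Let $\epsilon$ be the right side. Then $\hat\ell+N/m\le\epsilon\le1/2$, so $N\ln\frac{30}{\epsilon(1-\epsilon)}\le A$. By (12), $\epsilon$ satisfies (5). □

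In the thermodynamic limit $\Delta=\frac1k\ln\frac{60}{\hat\ell+1/k}$. Compared with (1), the coefficients 2 and 8 have both become 1, and for fixed $\hat\ell>0$ the logarithm stays bounded as $k$ grows. The $\ln m$ in (13) matters only when $1/\gamma^2=O(\ln m)$. It can be removed at a small cost in the constants, which gives an explicit form of (2).

**Corollary 2.** *With probability at least $1-\delta$, for all $w$ and $\gamma$,*
$$\ell\le\hat\ell+\sqrt{\tfrac52\hat\ell\Delta'}+\tfrac52\Delta',\qquad\text{where}\quad\Delta'=\frac{A+2\ln A+\ln(1/\delta)}{m}.$$

*Proof.* By Lemmas 1 and 2, $B_t=4e^{-t}\lambda t/L$ is an envelope. Its shift is the constant $\sigma=4\lambda e^{-L}/L$. Apply Theorem 1 with $c=m$. A Poisson variable with integer mean $m$ is at most $m$ with probability above $1/2$ [13]. On that event, which is independent of $S$, the Poisson sample can be taken to be an initial segment of $S$. So (4) holds for $S$ itself with 2 on the right side.

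For integers $L\ge4$ and $N\ge1$ choose
$$\Delta_{L,N}=\frac{LN+2\ln(LN)+\ln(1/\delta)}m,\qquad\lambda=\sqrt{\frac{\Delta_{L,N}}{0.55\,e^{7/2-L}}}.$$
Use Markov's inequality with failure probabilities $2\delta/(LN)^2$, whose sum is below $\delta$. With probability at least $1-\delta$, for all $L$, $w$ and $\gamma$ we get
$$(1-e^{-\lambda})(\ell-\sigma)\le\lambda\hat\ell+\Delta_{L,N}.$$
There is nothing to prove unless $\ell\ge\hat\ell+N/m$. In that case take $L=4+\lfloor\ln(1/\ell)\rfloor$. Then $\Delta_{L,N}\le\Delta'$ and $e^{3-L}<\ell\le e^{4-L}$, and so $\sigma\le0.05\lambda\ell$. Using $\lambda-\lambda^2/2\le1-e^{-\lambda}\le\lambda$, we obtain
$$\ell-\hat\ell\le0.55\lambda\ell+\frac{\Delta_{L,N}}\lambda\le\left(e^{1/4}+e^{-1/4}\right)\sqrt{0.55\,\ell\,\Delta_{L,N}}\le\sqrt{\tfrac52\ell\Delta'} .$$
Solving this quadratic inequality in $\sqrt\ell$ gives the result. □

## 4 Worst-Case Linear Classifiers

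This section compares Theorem 2 with the best possible bound in the thermodynamic limit. Let $0\le r<\epsilon<1$. Say that $k$ *suffices* for $(r,\epsilon)$ if, with $\gamma=\sqrt{k/m}$,
$$\lim_{m\to\infty}\ \sup_{d,\,D}\ \mathrm P\left[\exists w:\ \|w\|=1,\ \ell_\gamma(w,S)\le r,\ \ell_0(w,D)\ge\epsilon\right]=0 .$$
Let $k^*(r,\epsilon)$ be the infimum of the values that suffice. The best possible complexity term is then
$$C(r,\epsilon)=k^*(r,\epsilon)\,KL(r\|\epsilon).$$

**Theorem 3.** *Let $0\le r<\epsilon<1$ and $V=\epsilon(1-\epsilon)$.*

*(a) $C(r,\epsilon)\le\ln\frac{30}V$. As $V\to0$ we also have $C(r,\epsilon)\le\ln\frac1V+1+o(1)$, uniformly in $r$.*

*(b) $C(0,\epsilon)\ge\ln\frac1V$.*

*(c) If $\epsilon\le1/e$ then $C(r,\epsilon)\ge\ln\frac1\epsilon-\ln\ln\frac1\epsilon-2$.*

*(d) $k^*(r,\epsilon)\ge\frac1{1-r}$, and $k^*(r,\epsilon)\to\frac1{1-r}$ as $\epsilon\to1$.*

The lower bounds come from one construction. As in [6], we use nearly orthogonal points and misclassify those that the sample underrepresents. We tune a shared coordinate so that the squared norm spent per point is only $V$.

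**Lemma 4.** *Let $X$ be Poisson with mean $\tau$. Suppose that $\phi:\{0,1,\dots\}\to[0,1]$ satisfies $\mathrm E[\phi(X)]=\epsilon$ and $\mathrm E[\phi(X+1)]=r$. Then $k^*(r,\epsilon)\ge\tau/V$.*

*Proof.* Let $k<\tau/V$, and choose $\beta\in(0,1)$ with $V/\tau+\beta<1/k$. Put $J=\lceil(1-\beta)m/\tau\rceil$ and $\alpha=m^{-1/4}$. All labels are 1. The distribution $D$ spreads mass $1-\beta$ evenly over the *heavy* points $\alpha e_0+\sqrt{1-\alpha^2}\,e_j$, $1\le j\le J$. It spreads mass $\beta$ evenly over $m^2$ further basis vectors, the *light* points.

Let $n_j$ be the number of occurrences of heavy point $j$ in $S$. Independently *mark* each heavy point $j$ with probability $\phi(n_j)$. Any two of the $n_j$ converge in distribution to independent copies of $X$, with bounded moments of every order. Also $\mathrm E[X\phi(X)]=\tau r$. By Chebyshev's inequality, with probability tending to 1 the following all hold:

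- there are $(\epsilon+o(1))J$ marked points;
- marked points occur $((1-\beta)r+o(1))m$ times in $S$, and not at all if $r=0$;
- light points occur $(\beta+o(1))m$ times in $S$.

Define $u$ as follows. Let $u_0=(1-\epsilon)/\alpha$. For a heavy point let $\sqrt{1-\alpha^2}\,u_j$ be $-(1-\epsilon)$ if it is marked and $\epsilon$ otherwise. For a light point let the coordinate be 1 if the point occurs in $S$ and 0 otherwise. Then $u\cdot x=0$ at marked points and at unseen light points, and $u\cdot x=1$ at all other points. For large $m$,
$$\|u\|^2\le\sqrt m+(V+o(1))J+(\beta+o(1))m<m/k .$$
So $w=u/\|u\|$ has margin above $\gamma$ wherever $u\cdot x=1$. For large $m$ this gives $\ell_\gamma(w,S)\le r$ and $\ell_0(w,D)=(1-\beta)\epsilon+\beta+o(1)>\epsilon$. Hence $k$ does not suffice. □

*Proof of Theorem 3.* (a) The first claim follows from (11) with $N=m/k$. For the second, fix $\mu>1$ and apply Lemma 3 with $L=\ln(\mu/V)$, so that $\rho=1$. Lemma 1 permits this when $V$ is small. As $V\to0$ we have $\kappa\to\infty$ and hence $\eta=(1+o(1))/L$. So
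$$C(r,\epsilon)\le\frac L{1-\eta}=\ln\frac\mu V+1+o(1).$$
Now let $\mu\downarrow1$.

(b) In Lemma 4 take $\tau=\ln\frac1\epsilon$, and let $\phi$ be the indicator of 0. With $\tau'=\ln\frac1{1-\epsilon}$ this gives $C(0,\epsilon)\ge\tau\tau'/V$. Since $\tau\ge1-\epsilon$ and $\tau'\ge\epsilon$, we have $1/\tau+1/\tau'\le1/V$. Therefore $\tau\tau'/V\ge\tau+\tau'=\ln\frac1V$.

(c) For $\tau\ge\ln\frac1\epsilon$, let $j\ge1$ be the least integer with $\mathrm P[X\le j]>\epsilon$. Let $\phi$ equal 1 below $j$ and 0 above $j$, with $\phi(j)$ chosen so that $\mathrm E[\phi(X)]=\epsilon$. Then
$$\epsilon-\mathrm E[\phi(X+1)]=(1-\phi(j))\,\mathrm P[X=j-1]+\phi(j)\,\mathrm P[X=j].\tag{14}$$
The quantity $\mathrm E[\phi(X+1)]$ is continuous in $\tau$. It vanishes at $\tau=\ln\frac1\epsilon$ and tends to $\epsilon$ as $\tau\to\infty$. Choose $\tau$ so that it equals $r$.

We have $\mathrm P[X\le\tau]>1/e$ for every $\tau$ [13], so $j\le\tau$. Let $x=\tau r/\epsilon=\mathrm E[X\phi(X)]/\epsilon$, which is at most $j$, and write $I=I(x,\tau)$. Then $I\ge I(j,\tau)$. From (14) and $j!\le e\sqrt j\,(j/e)^j$ we get
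$$\frac{\epsilon(\tau-x)}{\tau}=\epsilon-r\ge\mathrm P[X=j-1]=\frac j\tau\,\mathrm P[X=j]\ge\frac{\sqrt j}{e\tau}\,e^{-I}.$$
By (12), $\tau-x\le\sqrt{2xI}+I\le\sqrt j\,(\sqrt{2I}+I)$. Hence
$$\ln\frac1\epsilon\le1+I+\ln\left(\sqrt{2I}+I\right).$$
If $I\le\ln\frac1\epsilon$, the last logarithm is at most $1+\ln\ln\frac1\epsilon$. So in all cases $I\ge\ln\frac1\epsilon-\ln\ln\frac1\epsilon-2$. Lemma 4 now gives
$$C(r,\epsilon)\ge\frac\tau V\,I(r,\epsilon)=\frac I{1-\epsilon}\ge I .$$

(d) In Lemma 4 take $\phi(0)=1$ and $\phi(i)=r$ for $i\ge1$. The resulting error rate $\epsilon_\tau$ satisfies $1-\epsilon_\tau=(1-r)(1-e^{-\tau})\le(1-r)\tau$. So $k^*(r,\epsilon_\tau)\ge1/(1-r)$. Since $\epsilon_\tau\to1$ as $\tau\to0$, and $k^*$ is nonincreasing in $\epsilon$, this lower bound holds for every $\epsilon$. The limit follows from (a), because $\ln(30/V)/KL(r\|\epsilon)\to1/(1-r)$ as $\epsilon\to1$. □

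**Corollary 3.** *Let $\epsilon=(\ln k-\ln\ln k+c)/k$ with $c$ fixed. For all large $k$, the value $k$ suffices for $(0,\epsilon)$ if $c>1$, and does not suffice if $c<0$.*

*Proof.* We have $\epsilon k=\ln\frac1\epsilon+c+o(1)$. Parts (a) and (b) give
$$\ln\tfrac1\epsilon-o(1)\le\epsilon\,k^*(0,\epsilon)\le\ln\tfrac1\epsilon+1+o(1).\qquad\square$$

These results do not determine $k^*$ exactly. The constant in Corollary 3 is located only within $[0,1]$. Also, (c) is informative only for small $\epsilon$, and the exact coefficient of $1/\sqrt k$ at a fixed positive training error remains open.

## 5 Appendix: Proof of the Exponential Moment Theorem

We first reduce to a finite problem. Choose countably many vectors $u$ such that the pairs $(u,\ell_u)$ are dense among all such pairs. If $u_i\to u$ then $\#(u_i)\le\#(u)$ for large $i$. So the supremum in (4) is unchanged when restricted to this countable set, and in particular it is measurable. By monotone convergence it suffices to treat a finite set $U$ of weight vectors.

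Group the vectors $z=yx$ according to which of the inequalities $u\cdot z\le0$ and $u\cdot z\le1$, for $u\in U$, they satisfy. Choose representatives $z_1,\dots,z_J$ of the groups, so that $\|z_j\|\le1$. The numbers of sample points in the groups are independent Poisson variables. Let $\alpha_j(u)$ be the indicator of $u\cdot z_j\le0$, and let $\beta_j(u)$ be the indicator of $u\cdot z_j\le1$.

For $t\ge L$ define
$$a_t=e^{-\lambda t/L},\qquad\sigma_t(p)=\int_t^\infty B_s(p)\frac{ds}s,\qquad g_t(p)=1-(1-a_t)\big(p-\sigma_t(p)\big).$$
The function $g_t$ is affine and positive on $[0,1]$. Take a center $v\in R^d$ and means $\nu\in[0,\infty)^J$. For a vector of counts $n\in\{0,1,\dots\}^J$ and for $u\in U$, put
$$T(n,u)=\prod_j\frac{\big(\nu_j\,a_t^{\beta_j(u)}\big)^{n_j}}{n_j!}\cdot\exp\Big(-\sum_j\nu_j\,g_t(\alpha_j(u))-t\|u-v\|^2\Big).$$
A *rule* $\omega$ assigns an element of $U$ to each $n$. Define
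$$Z(t,v,\nu,\omega)=\sum_nT(n,\omega(n)),\qquad Z^*(t)=\sup_{v,\nu,\omega}Z(t,v,\nu,\omega).$$
Since $\sigma$ is affine, the left side of (4) equals $\max_\omega Z(L,0,\nu,\omega)$, where $\nu$ is the vector of actual Poisson means. It therefore suffices to show that $Z^*(L)\le1$.

**Lemma 5.** *The supremum defining $Z^*(t)$ is attained, $Z^*$ is continuous, and $1\le Z^*(t)\le|U|$.*

*Proof.* Taking $\nu=0$, $v\in U$ and $\omega\equiv v$ gives $Z=1$. For the upper bound, replace $T(n,\omega(n))$ by $\sum_uT(n,u)$ and sum over $n$. Since $a_t^{\beta_j(u)}\le1-(1-a_t)\alpha_j(u)$, we get
$$Z\le|U|\exp\Big(-(1-a_t)\,\sigma_t(0)\sum_j\nu_j\Big).$$
Because $\sigma_t(0)>0$, we may restrict $\nu$ to a compact set, locally uniformly in $t$. We may also restrict $v$ to the convex hull of $U$, since projecting onto it increases no distance $\|u-v\|$. The best rule gives $\sum_n\max_uT(n,u)$. This is a locally uniformly convergent series of continuous functions of $(t,v,\nu)$. Its maximum over a compact set is attained and is continuous in $t$. □

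Now fix $t$ and a maximizer $(v,\nu,\omega)$. Let $Q$ be the distribution on count vectors given by $Q(n)=T(n,\omega(n))/Z^*(t)$. Define
$$p_j=\mathrm E_{n\sim Q}\left[\alpha_j(\omega(n))\right],\qquad q_j=p_j-\sigma_t(p_j),\qquad f_j=g_t(p_j)=1-(1-a_t)q_j .$$
With $\omega$ fixed, the series for $Z$ can be differentiated term by term in $t$ and $\nu$, because the differentiated series converge locally uniformly.

**Lemma 6.** *If $\nu_j>0$ then $\mathrm E_Q[n_j]=\nu_jf_j$. Moreover $q_j$ lies in $[0,p_j]$ and is $t$-polarized.*

*Proof.* The first claim is the stationarity condition
$$0=\frac{\partial\ln Z}{\partial\nu_j}=\frac{\mathrm E_Q[n_j]}{\nu_j}-f_j .$$

Let $\omega'$ be the rule that adds one to $n_j$ and then applies $\omega$. Put $Q'(n)=T(n,\omega'(n))/Z^*(t)$. By maximality, $Q'$ has total mass at most 1. Let $p'$ be the $Q'$-mass of the event $\omega'(n)\cdot z_j>1$. Shifting the index of summation gives
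$$f_j=\frac{\mathrm E_Q[n_j]}{\nu_j}=\sum_nQ'(n)\,a_t^{\beta_j(\omega'(n))}\le p'+a_t(1-p').$$
This says that $1-q_j\le p'$. In particular $0\le q_j\le p_j$.

Next we move the center. Let $\theta=v\cdot z_j$. If $\theta>0$, every $u$ with $u\cdot z_j\le0$ satisfies
$$\|u-(v-\theta z_j)\|^2=\|u-v\|^2+2\theta(u\cdot z_j-\theta)+\theta^2\|z_j\|^2\le\|u-v\|^2-\theta^2 .$$
Hence $Z^*(t)\ge Z(t,v-\theta z_j,\nu,\omega)\ge e^{t\theta^2}p_jZ^*(t)$.

In the same way, if $\theta<1$, every $u$ with $u\cdot z_j>1$ satisfies
$$\|u-(v+(1-\theta)z_j)\|^2\le\|u-v\|^2-(1-\theta)^2 .$$
Using this center with the rule $\omega'$ gives $Z^*(t)\ge e^{t(1-\theta)^2}p'Z^*(t)$. So for every value of $\theta$ we have
$$q_j\le p_j\le e^{-t\theta_+^2},\qquad1-q_j\le p'\le e^{-t(1-\theta)_+^2}.$$
Since $\theta_++(1-\theta)_+\ge1$, it follows that $q_j$ is $t$-polarized. □

**Lemma 7.** *The function $t^{-1}\ln Z^*(t)$ is nondecreasing on $[L,\infty)$.*

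*Proof.* Hold the maximizer $(v,\nu,\omega)$ fixed and let $t$ vary. Discard the indices with $\nu_j=0$, and write $\pi(n)=\prod_j\nu_j^{n_j}/n_j!$. We have
$$\ln T(n,\omega(n))=\ln\pi(n)-tY(n)-\sum_j\nu_j\,g_t(\alpha_j(\omega(n))),$$
where $Y(n)$ does not depend on $t$. Since $g_t$ is affine, taking expectations under $Q$ gives
$$\begin{aligned}
t\,\partial_t\ln Z&=-t\,\mathrm E_Q[Y]-\sum_j\nu_j\,t\,(\partial_tg_t)(p_j),\\
\ln Z&=-t\,\mathrm E_Q[Y]-\sum_j\nu_jf_j-\mathrm E_Q\left[\ln\frac{Q(n)}{\pi(n)}\right].
\end{aligned}$$
Let $P$ be the product of Poisson distributions with means $\nu_jf_j$. By the first claim of Lemma 6,
$$0\le\mathrm E_Q\left[\ln\frac{Q(n)}{P(n)}\right]=\mathrm E_Q\left[\ln\frac{Q(n)}{\pi(n)}\right]-\sum_j\nu_j(f_j\ln f_j-f_j).$$
Direct differentiation gives $t\,(\partial_tg_t)(p_j)=q_j\,a_t\ln a_t-(1-a_t)B_t(p_j)$. Combining these facts,
$$\begin{aligned}
t\,\partial_t\ln Z-\ln Z&\ge\sum_j\nu_j\big(f_j\ln f_j-t\,(\partial_tg_t)(p_j)\big)\\
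&=(1-a_t)\sum_j\nu_j\big(B_t(p_j)-G(q_j,\lambda t/L)\big).
\end{aligned}$$
By Lemma 6 and the definition of an envelope, $G(q_j,\lambda t/L)\le B_t(q_j)\le B_t(p_j)$. So $t^{-1}\ln Z$ has a nonnegative right derivative at the given $t$.

The function $t^{-1}\ln Z^*(t)$ dominates $t^{-1}\ln Z$ and agrees with it at that point. Its lower right Dini derivative is therefore nonnegative. This holds at every $t\ge L$, and the function is continuous by Lemma 5, so it is nondecreasing. □

Lemmas 5 and 7 give, for every $t\ge L$,
$$\frac{\ln Z^*(L)}L\le\frac{\ln Z^*(t)}t\le\frac{\ln|U|}t .$$
Letting $t\to\infty$ shows that $Z^*(L)\le1$, which proves Theorem 1. □
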